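# Localized Bandwidth Selection with a Fixed Prior for Gaussian Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A localized bandwidth can be defined as a posterior mean, with the kernel density estimator serving as the likelihood. To obtain consistency, the prior is usually made to shrink with the sample size. We ask what one prior, possibly improper, can achieve when it is used at every sample size. We consider the Gaussian kernel in $\mathbb R^d$, at Lebesgue points where the density is positive. For independent data, we find necessary and sufficient conditions on the prior for weak consistency, for strong consistency and, for twice continuously differentiable densities, for the optimal rate $n^{-2/(d+4)}$. For a class of power-type priors, the rescaled bandwidth converges to the reciprocal of a positive stable variable. This limit also holds for $\alpha$-mixing time series with bounded joint densities and a sufficient polynomial mixing rate. On the line, the prior $h^{-6/5}dh$ gives a closed-form, scale-equivariant bandwidth that attains the pointwise rate $n^{-2/5}$.

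KEYWORDS: Improper prior; integral test; localized bandwidth; slow variation; stable law.

## 1 Introduction

The accuracy of a kernel density estimator depends on its bandwidth, and the appropriate amount of smoothing varies with the point of estimation. Gangopadhyay and Cheung (2002) proposed treating the kernel estimate at $x$ as a likelihood for the bandwidth and using the posterior mean $h_n(x)$. Kulasekera and Padgett (2006) carried this construction over to censored data, and de Lima and Atuncar (2011) to multivariate data.

Cheng, Gao and Zhang (2014) gave an asymptotic theory for this bandwidth under $\alpha$-mixing. Their Theorem 1 states that, for a given proper prior, $h_n(x)$ is root-$n$ normal around a positive limit $h_0(x)$. Their Theorem 5, on the density estimator, assumes that $h_0(x)\to0$, which requires the prior to change with $n$. Recent work on related Bayesian bandwidths proceeds similarly. For example, Somé, Kokonendji and Libengué Dobélé-Kpoka (2025, Remark 4.2) set a hyperparameter equal to $n^{2/5}$. In such schemes the user supplies the order of the bandwidth.

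This paper determines which priors let the posterior mean find a suitable order without being told $n$. An example shows what is possible. On the line, the prior $h^{-6/5}dh$ gives

$$h_n(x)=\frac{\Gamma(1/10)}{\sqrt2\,\Gamma(3/5)}\cdot\frac{\sum_{i=1}^n|X_i-x|^{-1/5}}{\sum_{i=1}^n|X_i-x|^{-6/5}}.\tag{1}$$

The numerator obeys the law of large numbers. The denominator has infinite mean and grows like $n^{6/5}$. Their ratio therefore has the optimal order $n^{-1/5}$.

The closest earlier construction known to us is the Hilbert kernel density estimate of Devroye and Krzyżak (1999). It dispenses with a bandwidth by dividing $\sum_i|X_i-x|^{-d}$ by a multiple of $n\log n$. In (1), singular sums of this kind select the bandwidth of an ordinary kernel estimator. Power priors for a bandwidth were used by Rodríguez (1997), with a different, cross-validated likelihood. Devroye and Penrod (1984) gave general sufficient conditions for consistency with data-dependent bandwidths.

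Our results, all for the Gaussian kernel, are as follows.

(i) For independent data, we characterize the priors that give pointwise consistency in probability, by a slow variation condition. Each of them also gives asymptotic normality around the smoothed density.

(ii) For independent data, we characterize the priors that give almost sure consistency, by a strictly stronger integral test.

(iii) For independent data, the rate $n^{-2/(d+4)}$ holds pointwise for all positive $C^2$ densities exactly when the prior mass of $(t,1]$ has order $t^{-d/(d+4)}$.

(iv) For power-type priors, we derive the joint limit law of the bandwidths and density estimates at several points, allowing serial dependence.

Section 2 defines the estimator, Section 3 states the theorems, Section 4 gives examples and Section 5 concludes. Appendix A contains three lemmas, and Appendix B proves the theorems.

## 2 Localized bandwidth with a fixed prior

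Let $X_1,X_2,\ldots$ have density $f$ on $\mathbb R^d$. For a given $x$, put $R_i=|X_i-x|$ and

$$\phi_h(r)=(2\pi)^{-d/2}h^{-d}e^{-r^2/(2h^2)},\qquad \widehat f_n(x|h)=\frac1n\sum_{i=1}^n\phi_h(R_i),\qquad f(x|h)=\mathbb E\,\phi_h(R_1).$$

A *prior* is a nonzero Borel measure $\Pi$ on $(0,\infty)$, not depending on $n$, such that

$$P(r)=\int\phi_h(r)\,\Pi(dh)<\infty,\qquad Q(r)=\int h\,\phi_h(r)\,\Pi(dh)<\infty\qquad\text{for all }r>0.$$

This says only that the posterior is proper and has a finite mean whenever $x$ is not an observation. No density or monotonicity is required of $\Pi$. The definition implies that $\int_{(t,\infty)}h^{1-d}\,\Pi(dh)<\infty$ for every $t>0$.

Let $p_n(x)=n^{-1}\sum_iP(R_i)$ and $q_n(x)=n^{-1}\sum_iQ(R_i)$. The localized bandwidth and the resulting estimator are

$$h_n(x)=\frac{\int h\widehat f_n(x|h)\,\Pi(dh)}{\int \widehat f_n(x|h)\,\Pi(dh)}=\frac{q_n(x)}{p_n(x)},\qquad \widehat f_n^*(x)=\widehat f_n\big(x\,|\,h_n(x)\big).$$

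We write $p(x)=\mathbb EP(R_1)$ and $q(x)=\mathbb EQ(R_1)$. Either may be infinite.

Let $V_d$ be the volume of the unit ball. We call $x$ *regular* if $f(x)>0$ and

$$F(r):=\Pr(R_1\le r)\sim V_df(x)r^d\qquad(r\to0).$$

Every Lebesgue point with $f(x)>0$ is regular. Hence, for any density, almost every point of $\{f>0\}$ is regular.

## 3 Asymptotic theory

We work under one of two sampling schemes.

**Assumption 1.** The $X_i$ are independent.

**Assumption 2.** The sequence $\{X_i\}$ is strictly stationary and $\alpha$-mixing, with $\alpha(j)=O(j^{-\nu})$ for some $\nu>2$. The density $f$ and the joint densities of $(X_1,X_{1+j})$, $j\ge1$, have a common bound.

For $0<t\le1$, let

$$T(t)=\Pi\big((t,1]\big),\qquad M(t)=1+\int_{(t,1]}h\,\Pi(dh).$$

The two conditions on the prior are

$$T(0+)=\infty\quad\text{and}\quad\lim_{t\to0}\frac{M(t/2)}{M(t)}=1,\tag{W}$$

$$T(0+)=\infty\quad\text{and}\quad\int_0^1\{tT(t)\}^{d/(d+1)}\,\frac{dt}t<\infty.\tag{S}$$

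We write $Y_n\asymp_P c_n$ when both $Y_n/c_n$ and $c_n/Y_n$ are $O_P(1)$. We also put

$$Z_n(x)=\sqrt{nh_n^d(x)}\,\Big\{\widehat f_n^*(x)-f\big(x\,|\,h_n(x)\big)\Big\},\qquad\sigma^2(x)=(4\pi)^{-d/2}f(x).$$

**Theorem 1.** *Let $x$ be regular.*

*(i) Under Assumption 1 or 2, condition (W) implies that $h_n(x)\to0$, $nh_n^d(x)\to\infty$ and $\widehat f_n^*(x)\to f(x)$ in probability.*

*(ii) Under Assumption 1, if $T(0+)=\infty$ and (W) fails, then $\widehat f_n^*(x)$ does not converge to $f(x)$ in probability.*

*(iii) Under Assumption 1 or 2, if $T(0+)<\infty$, then $\widehat f_n^*(x)\to f(x|h_0(x))$ almost surely, where $h_0(x)=q(x)/p(x)\in(0,\infty)$. This limit is less than $f(x)$ if $x$ maximizes $f$.*

**Remark 1.** For independent data, a prior therefore gives consistency at every regular point of every density if and only if it satisfies (W). Slow variation of a truncated mean is the classical criterion for a sum of positive variables to dominate its largest term (O'Brien, 1980). Part (ii) needs a further argument, because the bandwidth and the kernel estimate use the same observations and their fluctuations might cancel.

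**Theorem 2.** *Let Assumption 1 hold, let $x$ be regular and let $T(0+)=\infty$. Then $\widehat f_n^*(x)\to f(x)$ almost surely if and only if (S) holds. If (W) holds and (S) fails, then $\limsup_n\widehat f_n^*(x)=\infty$ almost surely.*

**Remark 2.** The usual route to strong consistency is to verify that $nh_n^d/\log\log n\to\infty$ almost surely (Devroye and Penrod, 1984). No iterated logarithm appears in (S). We obtain the exact test by bounding the joint probability of a small bandwidth and a large error.

**Theorem 3.** *Let Assumption 1 and (W) hold, and let $x$ be regular. Then $Z_n(x)\to_D\mathcal N(0,\sigma^2(x))$.*

**Remark 3.** The theorem does not require $h_n(x)$ to have a deterministic order of magnitude.

**Theorem 4.** *Let Assumption 1 hold, and let $f$ be twice continuously differentiable near $x$, with $f(x)>0$. If*

$$0<\liminf_{t\to0}t^{d/(d+4)}T(t)\le\limsup_{t\to0}t^{d/(d+4)}T(t)<\infty,\tag{2}$$

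*then $\widehat f_n^*(x)-f(x)=O_P(n^{-2/(d+4)})$. Conversely, if this rate holds, $T(0+)=\infty$ and the Laplacian $\Delta f(x)$ is nonzero, then (2) holds.*

**Remark 4.** This is the minimax rate for two derivatives (Stone, 1980). Applying Theorems 1(iii) and 4 at the mode of a normal density shows that (2) is necessary and sufficient for the rate to hold at every point of every positive $C^2$ density.

**Theorem 5.** *Suppose that $T(t)\sim\tau t^{-\gamma}$ as $t\to0$, where $\tau>0$ and $0<\gamma<1$. Let Assumption 1 hold, or let Assumption 2 hold with $\nu>(1+\gamma)/(1-\gamma)$. Put*

$$\kappa=\frac d{d+\gamma},\qquad c_\Pi=\tau\gamma\,\pi^{-d/2}2^{\gamma/2-1}\Gamma\Big(\frac{d+\gamma}2\Big),\qquad\lambda(x)=\frac{q(x)}{c_\Pi\{V_df(x)\}^{1/\kappa}}.$$

*Then, for distinct regular points $x_1,\ldots,x_N$,*

$$\Big(n^{\gamma/d}h_n(x_a),\ Z_n(x_a)\Big)_{a\le N}\to_D\Big(\frac{\lambda(x_a)}{S_a},\ \sigma(x_a)\zeta_a\Big)_{a\le N}.$$

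*The $2N$ variables $S_a,\zeta_a$ are independent, $\zeta_a$ is standard normal, and $\mathbb Ee^{-uS_a}=\exp\{-\Gamma(1-\kappa)u^\kappa\}$ for $u\ge0$.*

**Remark 5.** (i) If also $f$ is $C^2$ near $x$ and $\gamma\ge d/(d+4)$, then $nh_n^{d+4}(x)=O_P(1)$, so

$$\sqrt{nh_n^d(x)}\,\Big\{\widehat f_n^*(x)-f(x)-\tfrac12h_n^2(x)\Delta f(x)\Big\}\to_D\mathcal N(0,\sigma^2(x)).$$

This is the counterpart of Theorem 5 of Cheng, Gao and Zhang (2014), with no shrinking sequence and no estimated hyperparameter. For $d=1$ and $\gamma=1/5$, any $\nu>2$ suffices.

(ii) The limit depends on $x$, so the bandwidth remains localized. In contrast, suppose the prior is the law of $\varepsilon_nb$, where $\varepsilon_n\to0$ and $b>0$ has a fixed law with finite mean. Dominated convergence then gives $h_0(x)/\varepsilon_n\to\mathbb Eb$ at every regular point. That target bandwidth is asymptotically global.

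The preceding results are pointwise. For the bandwidth (1), $h_n(x)$ is asymptotic to a multiple of $|x-X_i|$ as $x\to X_i$, so $\widehat f_n^*$ has a nonintegrable pole at each observation. A small change removes the poles. Let $\widehat f_n^\circ(x)$ be the same estimator, computed after deleting the observation nearest to $x$.

**Theorem 6.** *Let Assumption 1 and (W) hold, and let $f$ be bounded. For every set $B\subset\{f>0\}$ of finite Lebesgue measure, $\mathbb E\int_B|\widehat f_n^\circ-f|\to0$.*

**Remark 6.** No fixed prior makes $\widehat f_n^*(x)$ consistent at a point outside the closed support of $f$. There $P(R_1)$ and $Q(R_1)$ are bounded, so the estimator converges to $f(x|h_0(x))>0$.

## 4 Examples

Let $\Pi(dh)=h^{-1-\gamma}dh$ with $\gamma>0$. Since $\int_0^\infty h^{-s-1}e^{-r^2/(2h^2)}dh=2^{s/2-1}\Gamma(s/2)r^{-s}$ for $s>0$, we have

$$h_n(x)=\frac{\Gamma((d-1+\gamma)/2)}{\sqrt2\,\Gamma((d+\gamma)/2)}\cdot\frac{\sum_iR_i^{1-d-\gamma}}{\sum_iR_i^{-d-\gamma}}.$$

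This bandwidth is equivariant under translations, rotations and changes of scale. Table 1 applies Theorems 1, 2 and 4 to these and some other priors.

Table 1: *Behaviour for independent data. "Yes" means for every density at every regular point. The last column refers to $C^2$ densities.*

| Prior density near zero | Weakly consistent | Strongly consistent | Rate $n^{-2/(d+4)}$ |
|---|---|---|---|
| Integrable | No | No | No |
| $h^{-1-\gamma}$, $0\le\gamma<1$ | Yes | Yes | Iff $\gamma=d/(d+4)$ |
| $h^{-2}\{\log(1/h)\}^{-\delta}$, $\delta>1+1/d$ | Yes | Yes | No |
| $h^{-2}\{\log(1/h)\}^{-\delta}$, $\delta\le1+1/d$ | Yes | No | No |
| $h^{-1-\gamma}$, $\gamma>1$ | No | No | No |

Cheng, Gao and Zhang (2014) take $d=1$ and a prior density proportional to $h^{-2\alpha-1}e^{-\beta/h^2}$. For fixed $\alpha>0$ and $\beta\ge0$, this prior is weakly consistent exactly when $\beta=0$ and $\alpha\le1/2$. It is strongly consistent exactly when $\beta=0$ and $\alpha<1/2$. The only rate-optimal choice is $(\alpha,\beta)=(1/10,0)$, which gives (1).

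For a numerical illustration, take $f$ standard normal and $x=0$. Integrating the Laplace transform gives $\mathbb E(1/S_1)=\Gamma(1+1/\kappa)\Gamma(1-\kappa)^{-1/\kappa}$. The limit law of $n^{1/5}h_n(0)$ in (1) then has mean about $0.97$. The deterministic constant that minimizes the asymptotic mean squared error is $2^{-1/10}\approx0.93$. Such agreement cannot be expected in general, since $\lambda(x)$ does not involve $f''(x)$.

## 5 Conclusions

A posterior-mean bandwidth can find its own order of magnitude from a prior that never changes. For the Gaussian kernel and independent data, conditions (W), (S) and (2) describe exactly the priors that give weak consistency, strong consistency and the optimal second-order rate at regular points. Sufficiency of (W) and the stable limit law extend to the mixing processes specified above. We have not treated other kernels, necessity for a given dependent process, or finite-sample performance.

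## Appendix A

We fix a regular point $x$ and often omit it from the notation. Positive constants $c,C$ may change from line to line. They may depend on $d$, $x$, $\Pi$ and the law of the data, but not on $n,h,j,A$ or $\eta$. Put

$$t_n=n^{-1/d},\qquad\rho=d/(d+1),\qquad D_n(h)=\widehat f_n(x|h)-f(x|h).$$

For a measure on $[0,\infty)$ with distribution function $G$, Fubini's theorem gives

$$\int\phi_h\,dG=\int_0^\infty\frac{G(uh)}{V_d(uh)^d}\,\omega(u)\,du,\qquad\omega(u)=V_d(2\pi)^{-d/2}u^{d+1}e^{-u^2/2}.\tag{3}$$

Here $\omega$ is a probability density. Regularity gives $F(r)\le Cr^d$ for all $r$. Hence $f(x|h)\le C$ for all $h$, $f(x|h)\to f(x)$ as $h\to0$, and $f(x|h)\ge c$ for $h\le1$. We also use the identity

$$\phi_h(r)=2^de^{-3r^2/(8h^2)}\phi_{2h}(r).\tag{4}$$

For $j\ge0$, let $I_j=(2^{-j-1},2^{-j}]$ and define

$$a_j=\int_{I_j}h\,\Pi(dh),\qquad M_j=1+\sum_{i\le j}a_i,\qquad b_j=\frac{a_j}{M_j},\qquad\tilde a_j=2^{-j}+\sum_{i\ge0}2^{-|i-j|}a_i.$$

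Finally, let $U(t)=\int_{(0,1]}\min(1,h^2/t^2)\,\Pi(dh)$.

**Lemma 1.** *(a) For $r\in I_j$, both $r^{d+1}P(r)$ and $r^dQ(r)$ lie between $ca_j$ and $C\tilde a_j$. Also $rU(r)\le C\tilde a_j$.*

*(b) $M(t/2)/M(t)\to1$ if and only if $b_j\to0$. In that case $M_i\le C2^{|i-j|/4}M_j$ for all $i,j$, and $tU(t)/M(t)\to0$ as $t\to0$.*

*(c) $M$ is bounded if and only if $\sum b_j<\infty$. The integral in (S) and the series $\sum a_j^\rho$, $\sum\tilde a_j^\rho$ and $\sum b_j^\rho$ are all finite or all infinite.*

**Proof.** (a) We have $2^ia_i\le\Pi(I_i)\le2^{i+1}a_i$. For the lower bounds, integrate over $h\in I_j$ only. For the upper bounds, use $\phi_h(r)\le C\min(h^{-d},h^2r^{-d-2})$ on each $I_i$, and note that $h>1$ contributes at most a constant to $P$ and $Q$. The same splitting bounds $U$.

(b) The equivalence follows from monotonicity of $M$, since $M_j=M(2^{-j-1})$ and $M_{j-1}/M_j=1-b_j$. If $b_j\to0$, then $M_j/M_{j-1}\le2^{1/4}$ for all large $j$, which gives the bound on $M_i$. Therefore

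$$\tilde a_j/M_j\le2^{-j}+C\sum_i2^{-3|i-j|/4}b_i\to0,$$

and (a) gives the last assertion.

(c) The first claim follows from $1/M_j=\prod_{i\le j}(1-b_i)$. For $t\in I_j$ with $j\ge1$, we have $a_{j-1}/4\le tT(t)\le C\tilde a_j$. Subadditivity of $u^\rho$ gives $\sum\tilde a_j^\rho\le C+C\sum a_j^\rho$. Finally, $b_j\le a_j$, and if $\sum b_j^\rho<\infty$ then $M$ is bounded and $a_j\le Cb_j$. ∎

We use two standard inequalities for mixing sequences (Fan and Yao, 2003, Section 2.6). Real variables bounded by 1 and separated by $j$ time steps have covariance at most $4\alpha(j)$ in absolute value. If complex variables $Y_1,\ldots,Y_k$, bounded by 1, depend on successive blocks at least $j$ steps apart, then

$$\Big|\mathbb E\prod_lY_l-\prod_l\mathbb EY_l\Big|\le16(k-1)\alpha(j).\tag{5}$$

Let $|\chi|\le1$ and $\int|\chi|\le\delta$. Under Assumption 2, the first inequality and the bound on the densities give

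$$\sum_{j\ge1}\big|\mathrm{Cov}(\chi(X_1),\chi(X_{1+j}))\big|\le C\sum_{j\ge1}\min(\delta^2,j^{-\nu})\le C\min(1,\delta^{2-2/\nu}).\tag{6}$$

This bound is at most $C\delta$, and it is $o(\delta)$ as $\delta\to0$.

**Lemma 2.** *Under Assumption 1 or 2, for all $h,t>0$ and $0<\epsilon\le1$,*

$$\|hD_n'(h)\|_2\le C(nh^d)^{-1/2},\tag{7}$$

$$\Big\|\sup_{h\ge t}|D_n(h)|\Big\|_2\le C(nt^d)^{-1/2},\tag{8}$$

$$\Big\|\sup_{|\log(h/t)|\le\epsilon}|D_n(h)-D_n(t)|\Big\|_2\le C\epsilon(nt^d)^{-1/2}.\tag{9}$$

*Under Assumption 1, (8) also holds with $|D_n(h)|$ replaced by $\max_{n\le m\le2n}|D_m(h)|$.*

**Proof.** The variable $hD_n'(h)$ is the centred average of $(R_i^2/h^2-d)\phi_h(R_i)$. By (4), each term is at most $C\phi_{2h}(R_i)$ in absolute value, so its second moment is at most $Ch^{-d}$. This gives (7), using (6) in the dependent case. Since $D_n(\infty)=0$, the bounds (8) and (9) follow by integrating $|D_n'|$ and applying Minkowski's inequality. For the last assertion, apply Doob's $L^2$ inequality to the martingale $mD_m'(h)$ before integrating. ∎

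**Lemma 3.** *Let Assumption 1 or 2 hold, and let $T(0+)=\infty$.*

*(a) $h_n\to0$ almost surely.*

*(b) $p_n=O_P(U(t_n))$ and $q_n=O_P(M(t_n)+t_nU(t_n))$.*

*(c) For each $A\ge1$ and all large $n$, with probability at least $1-CA^{-d}$, we have $p_n\ge cT(At_n)$ and $q_n\ge cM(At_n)$.*

*(d) Under (W), $q_n\asymp_PM(t_n)$, and $h_n/t_n\to\infty$ in probability.*

**Proof.** (a) We have $\mathbb EP(R_1)=\int f(x|h)\,\Pi(dh)=\infty$, so $p_n\to\infty$ almost surely by the ergodic theorem. It remains to note that, for every $\epsilon>0$,

$$h_n\le\epsilon+p_n^{-1}\int_{(\epsilon,\infty)}h^{1-d}\,\Pi(dh).\tag{10}$$

(b) Outside an event of probability at most $C\eta^d$, all of $R_1,\ldots,R_n$ exceed $\eta t_n$. By (4), for $\eta\le1$,

$$\mathbb E\big[\phi_h(R_1)1\{R_1>\eta t_n\}\big]\le C\eta^{-2}\min(1,h^2/t_n^2).$$

Integrate over $(0,1]$ against $\Pi(dh)$ and against $h\,\Pi(dh)$, and apply Markov's inequality. The range $h>1$ contributes at most a constant.

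(c) By (8), with probability at least $1-CA^{-d}$, we have $\widehat f_n(x|h)\ge c$ for all $h\in[At_n,1]$. Integrate this bound, using $M(t)-1\ge cM(t)$ for small $t$.

(d) Under (W), $M(At_n)\sim M(t_n)$ for fixed $A$, and $t_nU(t_n)=o(M(t_n))$ by Lemma 1(b). Both claims now follow from (b) and (c). ∎

## Appendix B

### Proof of Theorem 1

(i) The claims about $h_n$ are in Lemma 3. By (8),

$$\Pr(|D_n(h_n)|>\epsilon)\le\Pr(h_n<At_n)+C\epsilon^{-2}A^{-d}.$$

Let $n\to\infty$ and then $A\to\infty$, and use $f(x|h_n)\to f(x)$.

(ii) We find an event on which one observation determines the estimate, so that doubling the sample size nearly halves it.

By Lemma 1(b), $a_j\ge cM_j$ for infinitely many $j$. Fix a small $\eta>0$. For such a $j$, sufficiently large, put $t=2^{-j}$ and $n=\lfloor\eta t^{-d}\rfloor$.

Daniels (1945) showed that the empirical distribution function $F_m$ of an independent sample from a continuous $F$ satisfies $\Pr(\sup F_m/F>y)=1/y$ for $y>1$. Taking $y=2$, we obtain a constant $C_0$ such that, for each $i\le n$, the event

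$$\#\{l\le2n:\ l\ne i,\ R_l\le u\}\le C_0nu^d\quad\text{for all }u>0\tag{11}$$

has probability at least $1/2$. Let $E_i$ be the intersection of (11) with $\{R_i\in I_j\}$. For small $\eta$, (11) forces $R_l\ge2t$ for all $l\le2n$ with $l\ne i$. The $E_i$ are therefore disjoint, and their union has probability at least $cnt^d\ge c\eta$.

On $E_i$, write $r=R_i$ and $\Lambda_m(h)=\sum_{l\le m,\,l\ne i}\phi_h(R_l)$ for $m\in\{n,2n\}$. Since $R_l\ge2r$, relations (4), (3) and (11) give

$$\Lambda_m(h)\le Cne^{-r^2/(2h^2)}\le Cnh^d\phi_h(r)\qquad\text{for all }h>0.\tag{12}$$

Thus $\Lambda_m(h)\le C\eta\phi_h(r)$ for $h\le t$, and $\Lambda_m(h)\le Cn\min(1,h^{-d})$ for all $h$. Lemma 1(a) gives $Q(r)\ge ct^{-d}M(t)$ and $P(r)\ge ct^{-d-1}M(t)$. Splitting each integral at $h=t$, we obtain

$$\begin{aligned}
\int h\Lambda_m(h)\,\Pi(dh)&\le C\eta Q(r)+CnM(t)\le C\eta Q(r),\\
\int\Lambda_m(h)\,\Pi(dh)&\le C\eta P(r)+CnM(t)/t\le C\eta P(r),\\
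Q(r)&\le tP(r)+Ct^{-d}M(t)\le CtP(r).
\end{aligned}$$

Hence $h_m=\{1+O(\eta)\}Q(r)/P(r)\le Ct$ for both values of $m$. Put $z_m=r/h_m$. Then $z_{2n}=\{1+O(\eta)\}z_n$, and (12) yields

$$m\widehat f_m^*(x)=\{1+O(\eta)\}(2\pi)^{-d/2}r^{-d}z_m^de^{-z_m^2/2}.$$

If $\widehat f_n^*(x)\ge0.9f(x)$, then $z_n^de^{-z_n^2/2}\ge c\eta$, so $z_n^2\le C\log(1/\eta)$. In that case

$$\widehat f_{2n}^*(x)/\widehat f_n^*(x)=\tfrac12+O\big(\eta\log(1/\eta)\big)<0.6,$$

provided $\eta$ was chosen small enough. For arbitrarily large $n$, there is thus probability at least $c\eta$ that one of the two estimates differs from $f(x)$ by more than $0.1f(x)$.

(iii) Here $p$ and $q$ are finite and positive, so $h_n\to h_0$ almost surely. The functions $h\mapsto\widehat f_n(x|h)$ share a Lipschitz constant near $h_0$, and the ergodic theorem gives the limit. Finally, $f(x|h_0)<\sup f$, because the kernel is strictly positive and $f$ is not constant almost everywhere. ∎

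### Proof of Theorem 2

*Sufficiency.* Let (S) hold. By Lemma 1, $M$ is bounded and

$$\mathbb EP(R_1)^\rho\le C+C\sum_j2^{-jd}\big(2^{j(d+1)}\tilde a_j\big)^\rho=C+C\sum_j\tilde a_j^\rho<\infty.$$

Almost surely, $q_n\to q\in(0,\infty)$ and $h_n\to0$. It remains to show that $D_n(h_n)\to0$ almost surely.

Fix $\epsilon\in(0,1)$ and put $A_0=2/\epsilon$. Let $n$ range over the powers of 2, and $A$ over $A_0,2A_0,4A_0,\ldots$. Define $y_{n,A}=(nq/2)\{n/(2A)\}^{1/d}$ and

$$\mathcal B_{n,A}=\Big\{\max_{n\le m\le2n}\ \sup_{nh^d\ge A}|D_m(h)|>\epsilon\Big\},\qquad\mathcal C_{n,A}=\Big\{\sum_{i\le2n}P(R_i)\ge y_{n,A}\Big\}.$$

Suppose that $n\le m\le2n$ and $q_m\ge q/2$. If $nh_m^d<2A$, then $\mathcal C_{n,A}$ occurs, because $mp_m=mq_m/h_m$. So $|D_m(h_m)|>\epsilon$ implies

$$\mathcal C_{n,A_0}\cup\bigcup_A\big(\mathcal B_{n,A}\cap\mathcal C_{n,A}\big).\tag{13}$$

Put $Y_i=\min\{1,P(R_i)/y_{n,A}\}$. The indicator of $\mathcal C_{n,A}$ is at most $\sum_{i\le2n}Y_i$. Replacing $X_i$ by an independent copy changes each $D_m(h)$ in $\mathcal B_{n,A}$ by at most $1/A\le\epsilon/2$. By Lemma 2, $\mathcal B_{n,A}$ is therefore contained in an event that is independent of $X_i$ and has probability at most $C/(\epsilon^2A)$. Consequently,

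$$\Pr(\mathcal C_{n,A})\le2n\,\mathbb EY_1,\qquad\Pr(\mathcal B_{n,A}\cap\mathcal C_{n,A})\le\frac{C}{\epsilon^2A}\,n\,\mathbb EY_1.$$

Since $\rho<1$, we have $\sum_k2^k\min(1,z2^{-k/\rho})\le Cz^\rho$ for $z\ge0$. As $y_{n,A}=cn^{1/\rho}A^{-1/d}$, it follows that

$$\sum_nn\,\mathbb EY_1\le CA^{1/(d+1)}\,\mathbb EP(R_1)^\rho.$$

Also $\sum_AA^{1/(d+1)-1}<\infty$. The probabilities of the events (13) are thus summable over $n$, and the Borel–Cantelli lemma gives the result.

*Necessity.* By Theorem 1(ii), we may suppose that (W) holds and (S) fails. Then $b_j\to0$ and $\sum b_j^\rho=\infty$.

We first select scales at which the prior behaves regularly. Let

$$J=\{j:\ b_i\le2^{|i-j|/4}b_j\text{ for all }i\}.$$

For each $i$, choose $j(i)$ to maximize $2^{-|i-j|/4}b_j$. The triangle inequality shows that $j(i)\in J$, and $b_i\le2^{-|i-j(i)|/4}b_{j(i)}$. Hence $\sum_ib_i^\rho\le C\sum_{j\in J}b_j^\rho$, so the latter series diverges.

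For $j\in J$, Lemma 1(b) gives $a_i\le C2^{|i-j|/2}a_j$ for all $i$. Comparison with one fixed $i$ for which $a_i>0$ shows that $a_j\ge b_j\ge c2^{-j/4}$. Thus $\tilde a_j\le Ca_j$, and Lemma 1(a) gives

$$P(r)\ge c2^{j(d+1)}a_j,\qquad c2^{-j}\le Q(r)/P(r)\le C2^{-j}\qquad(r\in I_j,\ j\in J).\tag{14}$$

Fix $\eta\in(0,1)$ and put $n_j=\eta2^{jd}b_j^\rho$, which tends to infinity along $J$. Let $E_n$ be the event that $R_n\in I_j$ for some $j\in J$ with $n\le n_j$. By regularity, each large $j\in J$ contributes at least $c\eta b_j^\rho$ to $\sum_n\Pr(E_n)$. This sum is therefore infinite.

By Lemma 3(d), there is a constant $C_1$ such that

$$G_n=\{q_{n-1}\le C_1M(t_n),\ h_{n-1}\ge t_n\}$$

has probability at least $1/2$ for all large $n$. On $G_n\cap E_n$, with $j$ as in the definition of $E_n$, we have $t_n\ge2^{-j}$ and $M(t_n)\le M_j$. Now

$$h_n=\frac{(n-1)q_{n-1}+Q(R_n)}{(n-1)p_{n-1}+P(R_n)}.$$

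This ratio is at least $\min\{h_{n-1},Q(R_n)/P(R_n)\}$, so (14) gives

$$cR_n\le h_n\le Cn2^{-j(d+1)}/b_j+C2^{-j}.$$

Since $n\le n_j$, we obtain $nh_n^d\le C\eta^{d+1}+C\eta\le C\eta$. Hence $\widehat f_n^*(x)\ge\phi_{h_n}(R_n)/n\ge c/\eta$ on $G_n\cap E_n$.

By Lévy's conditional Borel–Cantelli lemma, $G_n\cap E_n$ occurs infinitely often, almost surely, on the event where $\Sigma=\sum_n\Pr(E_n)1_{G_n}$ is infinite. That event has positive probability. Otherwise $\Pr(\Sigma\le L)\ge3/4$ for some finite $L$, which would give

$$L\ge\sum_n\Pr(E_n)\Pr(G_n\cap\{\Sigma\le L\})=\infty.$$

So $\{\limsup_n\widehat f_n^*(x)\ge c/\eta\}$ has positive probability. It is invariant under finite permutations of the data, so its probability is one by the Hewitt–Savage law. Now let $\eta\to0$ along a sequence. ∎

### Proof of Theorem 3

We show that the bandwidth is essentially determined by a few observations near $x$, which have a negligible effect on the kernel estimate.

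By Theorem 1(i), we can choose constants $A_n\to\infty$ such that $A_n/n\to0$ and $nh_n^d/A_n^2\to\infty$ in probability. Put $s_n=(A_n/n)^{1/d}$. Let $\mathcal G_n$ be generated by $\min(R_i,s_n)$, $i\le n$, and let $N_n=\#\{i\le n:R_i<s_n\}$. Then $N_n\to\infty$ in probability. Given $\mathcal G_n$, the other $n-N_n$ distances are independent, with the law of $R_1$ given $R_1\ge s_n$.

Let $\bar p=\mathbb E(p_n|\mathcal G_n)$. Since $P$ is decreasing, $\bar p$ is finite, $\bar p\ge N_nP(s_n)/n$, and

$$\mathrm{Var}(p_n|\mathcal G_n)\le P(s_n)\bar p/n\le\bar p^2/N_n.$$

The same holds for $\bar q=\mathbb E(q_n|\mathcal G_n)$. Therefore the $\mathcal G_n$-measurable variable $\bar h=\bar q/\bar p$ satisfies $h_n/\bar h\to1$ in probability.

We construct a second sample in two steps. First, replace each $R_i<s_n$ by a new draw from the law of $R_1$ given $R_1\ge s_n$. The resulting sample is independent of $\mathcal G_n$. Second, replace each of its entries, independently with probability $F(s_n)$, by a new draw from the law of $R_1$ given $R_1<s_n$.

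The final sample has the law of the original one and is independent of $\mathcal G_n$. The expected number of entries in which the two samples differ is at most $2nF(s_n)=O(A_n)$. If $\widetilde D_n$ denotes $D_n$ for the new sample, then

$$(nh_n^d)^{1/2}\,|D_n(h_n)-\widetilde D_n(h_n)|=O_P(A_n)\,(nh_n^d)^{-1/2}=o_P(1).$$

Applying (9) conditionally on $\mathcal G_n$, with $t=\bar h$, we obtain

$$Z_n=(n\bar h^d)^{1/2}\widetilde D_n(\bar h)+o_P(1).$$

For deterministic $h\to0$ with $nh^d\to\infty$, the variable $(nh^d)^{1/2}\widetilde D_n(h)$ is a sum of independent centred terms bounded by $(nh^d)^{-1/2}$. Its variance is

$$(4\pi)^{-d/2}f(x|h/\sqrt2)-h^df(x|h)^2\to\sigma^2(x),$$

so it is asymptotically normal by Lindeberg's theorem. Every subsequence has a further subsequence along which $\bar h\to0$ and $n\bar h^d\to\infty$ almost surely. Conditioning on $\mathcal G_n$ and using dominated convergence completes the proof. ∎

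### Proof of Theorem 4

We may assume (W) in both directions. Indeed, (2) implies that $M$ is bounded, and in the converse (W) follows from Theorem 1(ii).

Taylor's formula gives $f(x|h)=f(x)+h^2\Delta f(x)/2+o(h^2)$. With $H_n=n^{1/(d+4)}h_n$, we therefore have

$$n^{2/(d+4)}\{\widehat f_n^*(x)-f(x)\}=\tfrac12H_n^2\{\Delta f(x)+o_P(1)\}+Z_nH_n^{-d/2}.$$

By Theorem 3, $|Z_n|\asymp_P1$. The right side is thus $O_P(1)$ if $H_n\asymp_P1$. When $\Delta f(x)\ne0$ the converse also holds, since the first term dominates for large $H_n$ and the second for small $H_n$. It remains to prove that, for $\gamma=d/(d+4)$,

$$h_n\asymp_Pt_n^\gamma\quad\Longleftrightarrow\quad T(t)\asymp t^{-\gamma}\ \text{ as }t\to0.$$

First note that the bound $T(t)\le Ct^{-\gamma}$ implies $a_j\le C2^{-j(1-\gamma)}$. It therefore implies that $M$ is bounded and that, for $0<\epsilon\le1$,

$$U(t)\le T(\epsilon t)+t^{-2}\int_{(0,\epsilon t]}h^2\,\Pi(dh)\le T(\epsilon t)+C\epsilon^{2-\gamma}t^{-\gamma}.\tag{15}$$

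If $T(t)\asymp t^{-\gamma}$, then Lemma 3 and (15) with $\epsilon=1$ give $q_n\asymp_P1$ and $p_n\asymp_Pt_n^{-\gamma}$, as required.

Conversely, suppose that $h_n\asymp_Pt_n^\gamma$. Lemma 3(d) gives $p_n\asymp_PM(t_n)t_n^{-\gamma}$. Lemma 3(c), with a fixed large $A$, then gives $T(At_n)=O(M(t_n)t_n^{-\gamma})$. By monotonicity and (W), $T(t)\le CM(t)t^{-\gamma}$. Hence

$$b_j\le2^{-j}T(2^{-j-1})/M_j\le C2^{-j(1-\gamma)}.$$

By Lemma 1(c), $M$ is bounded, so $T(t)\le Ct^{-\gamma}$. Lemma 3(b) now forces $U(t_n)\ge ct_n^{-\gamma}$ for large $n$. Taking $\epsilon$ small in (15) gives $T(\epsilon t_n)\ge(c/2)t_n^{-\gamma}$, and monotonicity gives the lower bound in (2). ∎

### Proof of Theorem 5

We use the Poisson representation of stable laws (LePage, Woodroofe and Zinn, 1981), which Davis (1983) applied to dependent sequences. We also treat the estimator as a process in the bandwidth, as in Krieger and Pickands (1981) and Abramson (1982).

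*Step 1: Reduction to a truncated sum.* Integration by parts and dominated convergence give, as $r\to0$,

$$\begin{aligned}
P(r)&=O(1)+r^{-d}\int_0^{1/r}\frac{\partial\phi_u(1)}{\partial u}\,T(ur)\,du\\
&\sim\tau\gamma\,r^{-d-\gamma}\int_0^\infty\phi_u(1)u^{-1-\gamma}\,du=c_\Pi r^{-d-\gamma}.
\end{aligned}$$

Put $w=n^{-\gamma/d}$, $\xi_i=nV_df(x)R_i^d$ and $\psi_L(s)=s^{-1/\kappa}1\{1/L\le s\le L\}$. Then $wp_n=n^{-1/\kappa}\sum_iP(R_i)$.

The probability that some $\xi_i$ is below $1/L$ is at most $C/L$. Since $F(r)\le Cr^d$, the terms with $\xi_i>L$ have total expectation at most $CL^{-\gamma/d}+o(1)$. The remaining terms sum to

$$\{1+o(1)\}\,c_\Pi\{V_df(x)\}^{1/\kappa}S_{n,L}(x),\qquad S_{n,L}(x)=\sum_i\psi_L(\xi_i).\tag{16}$$

Also $q_n\to q<\infty$ almost surely, because $M$ is bounded.

*Step 2: Joint limits.* For $u>0$, let

$$W_{n,a}(u)=\{n(uw)^d\}^{1/2}\{\widehat f_n(x_a|uw)-f(x_a|uw)\}.$$

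Consider $\Psi=\sum_a\theta_aS_{n,L}(x_a)$ and a finite linear combination $\Xi$ of values of the $W_{n,a}$. We can write $\Psi=\sum_ig_n(X_i)$, where $g_n$ vanishes outside a set $B_n$ whose volume and probability are $O(1/n)$. We can also write

$$\Xi=(nw^d)^{-1/2}\sum_i\{\chi_n(X_i)-\mathbb E\chi_n(X_i)\},\qquad\chi_n(y)=w^d\sum_{a,k}c_{ak}\,\phi_{u_kw}(|y-x_a|).$$

A product of Gaussian kernels with the same centre is a multiple of a Gaussian kernel. With different centres, it is uniformly exponentially small. Regularity therefore gives

$$w^{-d}\,\mathrm{Var}\,\chi_n(X_1)\to s^2:=\sum_af(x_a)\int\Big\{\sum_kc_{ak}\phi_{u_k}(|y|)\Big\}^2dy,$$

$$n\,\mathbb E\big(e^{\mathrm ig_n(X_1)}-1\big)\to\mu:=\sum_a\int_0^\infty\big(e^{\mathrm i\theta_a\psi_L(v)}-1\big)\,dv.$$

By (6), the part of $\Xi$ coming from any $\ell$ indices has variance $(\ell/n)\{s^2+o(1)\}$, uniformly in the choice of indices.

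Choose $0<\delta'<\delta<(1-\gamma)/2$. Under Assumption 2, require also $\delta+\nu\delta'>1$, which the condition on $\nu$ permits. Divide the indices into alternating blocks of lengths $\ell=\lfloor n^\delta\rfloor$ and $\ell'=\lfloor n^{\delta'}\rfloor$. The short blocks and the final remainder contain $o(n)$ indices, so they contribute $o_P(1)$ to $\Psi$ and $\Xi$. By (5), treating the long blocks as independent changes $\mathbb Ee^{\mathrm i(\Psi+\Xi)}$ by at most $16(n/\ell)\alpha(\ell')\to0$.

Let $\Psi_1$ and $\Xi_1$ be the contributions of one long block. We have $|\Xi_1|\le Cn^{\delta-(1-\gamma)/2}\to0$ and $\Pr(\Psi_1\ne0)=O(\ell/n)$. The expected number of pairs of observations of this block that both fall in $B_n$ is $O(\ell^2/n^2)$. Hence

$$\mathbb E(e^{\mathrm i\Psi_1}-1)=\frac\ell n\{\mu+o(1)\},\qquad\mathbb E(e^{\mathrm i\Xi_1}-1)=\frac\ell n\Big\{-\frac{s^2}2+o(1)\Big\},$$

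and $\mathbb E\{(e^{\mathrm i\Psi_1}-1)(e^{\mathrm i\Xi_1}-1)\}=o(\ell/n)$. It follows that $\mathbb Ee^{\mathrm i(\Psi+\Xi)}\to e^{\mu-s^2/2}$.

Thus $S_{n,L}(x_a)$ converges in law to the sum of $\psi_L$ over a unit-rate Poisson process. Jointly, the finite-dimensional laws of $W_{n,a}$ converge to those of a centred Gaussian process $W_a$, with $\mathrm{Var}\,W_a(u)=\sigma^2(x_a)$ for every $u$. The limiting characteristic function factorizes, so these $2N$ limits are independent.

By (7) and (8), $\mathbb E\int W_{n,a}'(u)^2du$ is bounded on each compact subinterval of $(0,\infty)$. The processes are therefore tight for local uniform convergence.

*Step 3: Conclusion.* As $L\to\infty$, the Poisson sums increase to variables $S_a$ with

$$\mathbb Ee^{-uS_a}=\exp\Big\{-\int_0^\infty\big(1-e^{-uv^{-1/\kappa}}\big)dv\Big\}=\exp\{-\Gamma(1-\kappa)u^\kappa\}.$$

By (16) and the bounds preceding it, $h_n(x_a)/w\to_D\lambda(x_a)/S_a$, jointly with the processes $W_{n,a}$. The continuous mapping theorem then gives

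$$Z_n(x_a)=W_{n,a}\big(h_n(x_a)/w\big)\to_DW_a\big(\lambda(x_a)/S_a\big),$$

jointly with the bandwidths. Given $S_1,\ldots,S_N$, these limits are independent $\mathcal N(0,\sigma^2(x_a))$ variables. This conditional law does not depend on the $S_a$, which proves the theorem. ∎

### Proof of Theorem 6

Let $x$ be regular. Deleting one observation changes $\widehat f_n(x|h)$ by at most $1/(nh^d)$, and it at most doubles $p_n$ and $q_n$. So Lemma 3(b), and Lemma 3(c) for large $A$, hold for the reduced sample. Part (c) and (10) show that the new bandwidth tends to zero in probability, and part (d) follows as before. The proof of Theorem 1(i) then gives $\widehat f_n^\circ(x)\to f(x)$ in probability.

Let $u_{(1)}<\cdots<u_{(n)}$ be the ordered values of the uniform variables $F(R_i)$. Since $F(r)\le\|f\|_\infty V_dr^d$, formula (3) gives

$$\widehat f_n^\circ(x)\le\|f\|_\infty\max_{2\le k\le n}\frac{k-1}{(n-1)u_{(k)}}\le\|f\|_\infty\max_{2\le k\le n}\frac k{nu_{(k)}}.$$

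For $y\ge2e$, it follows that

$$\Pr\big(\widehat f_n^\circ(x)>y\|f\|_\infty\big)\le\sum_{k=2}^n\binom nk\Big(\frac k{ny}\Big)^k\le\sum_{k\ge2}(e/y)^k\le2e^2/y^2.$$

The estimates are thus uniformly integrable, uniformly in $n$ and $x$. Hence $\mathbb E|\widehat f_n^\circ(x)-f(x)|$ is bounded, and it tends to zero at almost every $x\in B$. Dominated convergence completes the proof. ∎
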